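# A Minimax Analysis of Latent-Variable Exponential Families: The Statistical Cost of Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

In a fully observed exponential family, the asymptotic error of a well-specified discriminative estimator is set by the number of parameters $d$. We show that when some variables are hidden, the worst-case error also depends on the treewidth $w$ of the graph connecting them. We work with finite outcome spaces, arbitrary real features, and unrestricted parameters. Up to polylogarithmic factors, every such model can be learned from $n$ examples with squared Hellinger error $d(w+1)/n$, under the generative, discriminative, or pseudolikelihood criterion. Conversely, on *every* graph, some well-specified model forces this error on all estimators, provided that hidden variables have at least four states, $d\ge3$, and $n\ge d(w+1)$. For log-loss with output space $\mathcal Y$, the corresponding rate is $d(w+\log|\mathcal Y|)/n$. The upper bounds allow misspecification, but the estimators that attain them are not computationally efficient.

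## 1. Introduction

Many probabilistic models for structured prediction contain variables that never appear in the training data, such as word alignments, parse trees, and object parts (Quattoni et al., 2007). Parameters are usually shared across the structure, so a model can have far more hidden variables than parameters. How much data does the hidden structure cost?

Liang and Jordan (2008) compared generative, discriminative, and pseudolikelihood estimators in fully observed exponential families. They noted that the excess log-loss of a well-specified discriminative estimator behaves like $\chi^2_d/(2n)$ whatever the structure of the model, and they proposed latent variables as an extension. A pointwise asymptotic analysis cannot reveal a cost of hidden structure, because at a regular parameter value it returns the same limit. We therefore study guarantees that hold uniformly over the parameters.

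Existing uniform guarantees cover several special cases. Baraud and Chen (2020) treat fully observed regression with scalar responses. When likelihoods are low-degree rational functions after reparametrization, sign-pattern bounds apply (Doron-Arad et al., 2026). There are also bounds for ordinary hidden Markov models (Pham et al., 2026) and for tree-structured sum-product networks with untied parameters (Aden-Ali & Ashtiani, 2020). For arbitrary real features, covering arguments need a bound on the parameters, while the general bounds of Karpinski and Macintyre (1997) grow polynomially with the size of the inference computation. None of these results says which hidden structures are statistically expensive.

The analogous computational question has a known answer. Under complexity-theoretic assumptions, the cost of inference is governed by treewidth (Chandrasekaran et al., 2008; Marx, 2010). We prove an unconditional statistical counterpart, for finite outcome spaces and unrestricted features and parameters.

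Our analysis has two main conclusions. First, if the hidden variables can be summed out by a shallow sum-product circuit, the error per parameter grows only logarithmically with the size of that circuit. For a hidden graph of treewidth $w$, the squared Hellinger error is at most $d(w+1)/n$, up to polylogarithmic factors and a multiple of the approximation error. Dependencies among the observed variables can be arbitrary. Second, the factor $w$ is necessary on every graph, up to a polylogarithm of $w$, when $d\ge3$, $n\ge d(w+1)$, and hidden variables have at least four states. This remains true when the model of the inputs is correct. The lower bound needs large parameter values, as we explain in Section 5.

The proofs draw on several earlier ideas. Counting the maximizers of a parametrized dynamic program goes back to Gusfield (1980) and Carstensen (1983). It was studied for graphical models by Pachter and Sturmfels (2004) and for monotone circuits by Hrubeš and Yehudayoff (2021). We count approximate *posteriors* instead, using the layer-by-layer method of Bartlett et al. (1998), whose bit-extraction idea also underlies our lower bound. We turn the count into an estimator by sample compression (Calafiore & Campi, 2005; Ashtiani et al., 2020). To reach all graphs, we use the expander embedding of Chekuri and Chuzhoy (2015; 2016).

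## 2. Latent-Variable Exponential Families

An observation is a pair $z=(x,y)$ in a finite set $\mathcal Z=\mathcal X\times\mathcal Y$, with $|\mathcal Y|\ge2$. The hidden variables are $h=(h_v)_{v\in V}$, where $V$ is nonempty and each $h_v$ takes $S\ge2$ values. Given features $\phi(z,h)\in\mathbb R^d$, define for $\theta\in\mathbb R^d$ and $T\subset\mathcal Z$

$$B(\theta;z)=\log\sum_h e^{\phi(z,h)^\top\theta},\qquad A(\theta;T)=\log\sum_{z\in T}e^{B(\theta;z)}. \tag{1}$$

The model is $p_\theta(z)=\exp\{B(\theta;z)-A(\theta;\mathcal Z)\}$. Both $A$ and $B$ are convex in $\theta$. We do not assume identifiability. Throughout, $n\ge2$, and $c,C$ denote positive universal constants that may change from line to line.

### 2.1. Graphs and Circuits

The model has *hidden graph* $G=(V,E)$ if

$$\phi(z,h)=\sum_{F}\phi_F(z,h_F),$$

where $F$ ranges over the cliques of $G$, including the empty one. Each term may depend on $z$ in any way.

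Our upper bounds use a more general description of the hidden structure.

**Definition 1** (Circuit). *A circuit is a directed acyclic graph with one output. Each leaf computes the exponential of an affine function of $\theta$. Every other node computes a sum of distinct earlier nodes or a product of two earlier nodes. A model has size $s$ and depth $D\ge1$ if, for each $z$, some circuit with at most $s$ nodes and depth at most $D$ computes $e^{B(\theta;z)}$.*

**Lemma 1.** *A model whose hidden graph has treewidth $w$ has size and depth satisfying*

$$D\le C\log(2|V|),\qquad \log s\le C\big[(w+1)\log S+\log(2|V|)\big].$$

*Proof.* The graph has a rooted binary tree decomposition of depth $O(\log(2|V|))$ whose bags have at most $3w+3$ vertices (Bodlaender, 1989). Assign each clique to one bag containing it. For a bag $b$ and an assignment $\sigma$ to its vertices, let

$$W_b(\sigma)=\exp\Big\{\sum_{F\text{ assigned to }b}\phi_F(z,\sigma_F)^\top\theta\Big\}\prod_{b'\text{ child of }b}\ \sum_{\sigma'}W_{b'}(\sigma'),$$

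where $\sigma'$ ranges over assignments to $b'$ that agree with $\sigma$. Summing over assignments to the root gives $e^{B(\theta;z)}$. Each level of the tree adds at most three levels to the circuit. Each of the $(2|V|)^{O(1)}$ bags adds $O(S^{3w+3})$ nodes. □

### 2.2. Prediction and Evaluation

The data $Z_1,\dots,Z_n$ are i.i.d. from an arbitrary distribution $p^*$. Following Liang and Jordan (2008), a *component* $r$ is a partition of $\mathcal Z$, and the *neighborhood* $r(z)$ is the cell containing $z$. A criterion is a distribution $P^{\rm r}$ over components.

- **Generative:** the only neighborhood is $\mathcal Z$.
- **Discriminative:** $r(x,y)=\{x\}\times\mathcal Y$.
- **Pseudolikelihood:** $r$ fixes $x$ and all but one output variable, chosen uniformly.

Let $K$ be the size of the largest neighborhood. For $u=(r,z)$, define

$$f_\theta(u)=e^{B(\theta;z)-A(\theta;r(z))},\qquad Q_\theta(u)=P^{\rm r}(r)\,p^*(r(z))\,f_\theta(u),\qquad Q^*(u)=P^{\rm r}(r)\,p^*(z).$$

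Both $Q_\theta$ and $Q^*$ are probability distributions. The *Hellinger risk* is

$$\mathcal H(\theta)=\frac12\sum_u\Big(\sqrt{Q^*(u)}-\sqrt{Q_\theta(u)}\Big)^2. \tag{2}$$

It is the average squared Hellinger distance between the true and fitted conditional distributions on a random neighborhood. We also study the log-loss $\mathcal R(\theta)=\mathbb E[-\log p_\theta(Y\mid X)]$. Both risks extend in the obvious way to predictors outside the model, and our lower bounds allow such predictors.

## 3. Minimax Analysis

We begin by approximating $B$ with a small collection of affine lower bounds (Section 3.1), which leads to upper bounds on both risks (Section 3.2). We then prove lower bounds (Section 3.3) and combine the results (Section 3.4).

### 3.1. Counting Variational Bounds

For $a\in\mathbb R^k$, let $\operatorname{lse}(a)=\log\sum_je^{a_j}$. Every probability vector $\rho$, with entropy $H(\rho)$, gives the variational bound

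$$\rho^\top a+H(\rho)\le\operatorname{lse}(a). \tag{3}$$

A nearly optimal $\rho$ can be chosen by making a few linear comparisons, however large the entries of $a$ are.

**Lemma 2.** *Let $0<\eta\le1/2$. There is a map $\rho$ from $\mathbb R^k$ to probability vectors, determined by the signs of at most $k^3/\eta^2$ affine functions, such that for all $a$ and $j$,*

$$\rho(a)^\top a+H(\rho(a))\ge\operatorname{lse}(a)-2\eta, \tag{4}$$

$$(1-\eta)\rho_j(a)+\eta/k\ge e^{-3\eta}\,e^{a_j-\operatorname{lse}(a)}. \tag{5}$$

*Proof.* Let $L=\lceil\eta^{-1}\log(k/\eta)\rceil$ and $g_j=\max_ia_i-a_j$. Keep the indices with $g_j\le L\eta$, and for these set $\hat g_j=\eta\lceil g_j/\eta\rceil$. Let $\hat W$ be the sum of $e^{-\hat g_j}$ over kept indices. Put $\rho_j=e^{-\hat g_j}/\hat W$ for kept indices and $\rho_j=0$ otherwise.

This vector is determined by the signs of $a_i-a_j-l\eta$ for integers $0\le l\le L$. There are at most $k^2(L+1)\le k^3/\eta^2$ such functions.

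Write $W=\sum_je^{-g_j}$. Each discarded term is at most $\eta/k$, and $\hat W\ge1$. Hence $\hat W\le W\le e^\eta\hat W+\eta\le e^{2\eta}\hat W$. Inequality (4) now follows from

$$\rho^\top a+H(\rho)=\max_ia_i+\sum_{j\text{ kept}}\rho_j(\hat g_j-g_j)+\log\hat W.$$

For a kept index, $\rho_j\ge e^{-\eta}e^{-g_j}/W$, and $1-\eta\ge e^{-2\eta}$. For a discarded index, $e^{-g_j}/W\le\eta/k$. These two cases give (5). □

We will use the standard fact that $N\ge1$ affine functions on $\mathbb R^d$ have at most $\sum_{i\le d}2^i\binom Ni\le(3N)^d$ sign patterns in $\{-,0,+\}^N$.

**Theorem 1** (Number of variational bounds). *Suppose the model has size $s$ and depth $D$, and let $0<\epsilon\le1$. One can assign to each $z$ and $\theta$ an affine function $\ell_{z,\theta}$ such that*

$$\ell_{z,\theta}(\theta')\le B(\theta';z)\ \text{ for all }\theta',\qquad \ell_{z,\theta}(\theta)\ge B(\theta;z)-\epsilon, \tag{6}$$

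*and, for any $z_1,\dots,z_M$,*

$$\log\big|\{(\ell_{z_1,\theta},\dots,\ell_{z_M,\theta}):\theta\in\mathbb R^d\}\big|\le CdD\big(D+\log(Ms/\epsilon)\big). \tag{7}$$

We can view $\ell_{z,\theta}$ as the result of an approximate E-step. The theorem bounds the number of different results that this step can produce on a data set. The bound does not involve the magnitudes of the features or parameters.

*Proof.* Fix a circuit for each $z$, and let $\eta=\epsilon2^{-D-1}$. Given $\theta$, attach an affine function to each node as follows. A leaf receives its own logarithm. A product receives the sum of the functions at its two inputs. A sum whose inputs carry $\ell_1,\dots,\ell_k$ receives

$$\theta'\mapsto\sum_j\rho_j\ell_j(\theta')+H(\rho),\qquad\text{where }\rho=\rho(\ell_1(\theta),\dots,\ell_k(\theta)).$$

By (3) and induction, the function at each node is everywhere at most the logarithm of that node's value.

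Consider the gap between the two at $\theta$. A product adds the gaps of its inputs. By (4), a sum exceeds the largest gap of its inputs by at most $2\eta$. The gap at height $t$ is therefore at most $2\eta(2^t-1)$. The function at the output thus satisfies (6).

For the count, fix the functions at all heights below $t$ in all $M$ circuits. The functions at height $t$ are then determined by the signs at $\theta$ of at most $Ms\cdot s^3/\eta^2$ fixed affine functions. This leaves at most $(3Ms^4/\eta^2)^d$ possibilities. Multiplying over $t=1,\dots,D$ gives (7). □

### 3.2. Upper Bounds on the Risk

Although $\log f_\theta$ need not be concave, it is bounded below by the concave functions $\ell_{z,\theta}(\cdot)-A(\cdot\,;r(z))$. This lets us use a familiar consequence of Helly's theorem.

**Lemma 3.** *If finitely many closed convex subsets of $\mathbb R^d$ intersect, the minimum-norm point of their intersection is also the minimum-norm point of the intersection of at most $d$ of them.*

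*Proof.* Call this point $\bar\theta$. If it is zero, take the empty subfamily. Otherwise, add the open ball $\{\theta:\|\theta\|_2<\|\bar\theta\|_2\}$ to the family. The intersection is now empty, so by Helly's theorem some subfamily of at most $d+1$ sets has empty intersection. This subfamily must include the ball. Its other members have $\bar\theta$ as their unique common point of minimum norm. □

**Theorem 2** (Hellinger risk). *Suppose the model has size $s$ and depth $D$. For every criterion there is a randomized estimator $\hat\theta$ such that, for all $p^*$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\mathcal H(\hat\theta)\le C\left[\inf_\theta\mathcal H(\theta)+\frac{dD(D+\log(sn))+d\log\log(3K)+\log(1/\delta)}n\right]. \tag{8}$$

Only the circuit for $B$ enters this bound. The normalizer $A$ may be far harder to compute, but the proof needs only its convexity. For observed variables with bounded alphabets, $\log\log(3K)$ is at most logarithmic in their number.

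*Proof.* Let $m=\lfloor n/2\rfloor$. We may assume $d\le m/2$, since otherwise (8) follows from $\mathcal H\le1$. Draw independent components $R_i\sim P^{\rm r}$, so that the pairs $U_i=(R_i,Z_i)$ are i.i.d. from $Q^*$. We build candidates from the first $m$ pairs and select one using the next $m$.

*The candidates.* Apply Theorem 1 with $\epsilon=1/m$. Let $\tau=1/(mK)$, and let $\Lambda$ be the set of multiples of $1/m$ in $[\log\tau-2/m,\,0]$. A candidate is specified by

- a set $J\subset\{1,\dots,m\}$ with $|J|\le d$;
- a tuple $(\ell_i)_{i\in J}$ that equals $(\ell_{Z_i,\theta})_{i\in J}$ for some $\theta$;
- levels $t_i\in\Lambda$ for $i\in J$.

It is the minimum-norm solution $\theta'$, if there is one, of the convex constraints

$$\ell_i(\theta')-A(\theta';R_i(Z_i))\ge t_i,\qquad i\in J. \tag{9}$$

There are at most $(m+1)^d$ choices of $J$. The candidates for a given $J$ depend only on $(U_i)_{i\in J}$, and (7) bounds their number uniformly in these data. We can therefore index all candidates by a deterministic set of size at most $e^\Delta$, where

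$$\Delta=C\big[dD(D+\log(sn))+d\log\log(3K)\big].$$

*One candidate is good.* Fix $\theta^\circ$ with $\mathcal H^\circ:=\mathcal H(\theta^\circ)\le\inf_\theta\mathcal H(\theta)+1/n$. Call $u$ *relevant* if $f_{\theta^\circ}(u)\ge\tau$. Say that $\theta$ *misses* $u$ if $u$ is relevant and $f_\theta(u)<e^{-2/m}f_{\theta^\circ}(u)$.

For each relevant $U_i$ with $i\le m$, take $\ell_i=\ell_{Z_i,\theta^\circ}$. Let $t_i$ be the left side of (9) at $\theta^\circ$, rounded down to a multiple of $1/m$. By (6), $t_i\in\Lambda$ and $t_i\ge\log f_{\theta^\circ}(U_i)-2/m$.

The point $\theta^\circ$ satisfies all these constraints. Let $\bar\theta$ be their minimum-norm solution. It is a candidate by Lemma 3, and by (6) it misses none of $U_1,\dots,U_m$.

A candidate with a fixed index is independent of at least $m/2$ of these points. The chance that it misses a set of $Q^*$-mass greater than $\alpha$, yet misses none of them, is at most $e^{-\alpha m/2}$. Set $\xi=\Delta+\log(2/\delta)$. By a union bound, with probability at least $1-\delta/2$ the set missed by $\bar\theta$ has mass at most $2\xi/m$.

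The irrelevant points have $Q_{\theta^\circ}$-mass at most $K\tau=1/m$. Since $a\le2b+2(\sqrt a-\sqrt b)^2$, their $Q^*$-mass is at most $2/m+4\mathcal H^\circ$. Let $\mathcal B$ be the set of points that are irrelevant or missed by $\bar\theta$. Using $\sqrt{ab}\le\frac32a+\frac12(\sqrt a-\sqrt b)^2$ on $\mathcal B$, we obtain

$$1-\mathcal H(\bar\theta)\ge e^{-1/m}\sum_{u\notin\mathcal B}\sqrt{Q^*(u)Q_{\theta^\circ}(u)}\ge1-2\mathcal H^\circ-\tfrac32Q^*(\mathcal B)-\tfrac1m.$$

Therefore

$$\mathcal H(\bar\theta)\le8\mathcal H^\circ+(3\xi+4)/m. \tag{10}$$

*Selection.* We use the test of Baraud and Birgé (2018). Their Proposition 3 shows that the function

$$\psi_{\theta,\theta'}=\frac{\sqrt{f_{\theta'}}-\sqrt{f_\theta}}{\sqrt{f_{\theta'}}+\sqrt{f_\theta}}$$

satisfies, under $Q^*$,

$$\mathbb E\psi_{\theta,\theta'}\le4\mathcal H(\theta)-\tfrac38\mathcal H(\theta'),\qquad\mathbb E\psi_{\theta,\theta'}^2\le3\sqrt2\,\big(\mathcal H(\theta)+\mathcal H(\theta')\big).$$

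Let $T(\theta,\theta')=\sum_{i=m+1}^{2m}\psi_{\theta,\theta'}(U_i)$. Choose $\hat\theta$ to minimize $\max_{\theta'}T(\theta,\theta')$, with both arguments ranging over the candidates.

Condition on the first $m$ pairs. By Bernstein's inequality and a union bound, with probability at least $1-\delta/2$ every candidate $\theta'$ satisfies

$$T(\bar\theta,\theta')\le5m\mathcal H(\bar\theta)-\tfrac m4\mathcal H(\theta')+19\xi. \tag{11}$$

On this event, the definition of $\hat\theta$ gives

$$-T(\bar\theta,\hat\theta)=T(\hat\theta,\bar\theta)\le\max_{\theta'}T(\bar\theta,\theta')\le5m\mathcal H(\bar\theta)+19\xi.$$

Adding (11) at $\theta'=\hat\theta$ yields $\mathcal H(\hat\theta)\le40\mathcal H(\bar\theta)+152\xi/m$. Together with (10), this proves (8). □

For log-loss, we can compete with the best parameter with leading constant one, using a predictor outside the model. The predictor is a progressive mixture (Yang & Barron, 1999) whose prior depends on the inputs, as in Qian et al. (2024).

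**Theorem 3** (Log-loss). *Suppose the model has size $s$ and depth $D$. There is a predictor $\hat p(y\mid x)$ such that, for all $p^*$,*

$$\mathbb E\,\mathcal R(\hat p)-\inf_\theta\mathcal R(\theta)\le\frac{CdD\big(D+\log(sn|\mathcal Y|)\big)}n. \tag{12}$$

*Proof.* Apply Theorem 1 with $\epsilon=1/(n+1)$, and let $a_{x,\theta}=(\ell_{(x,y),\theta}(\theta))_{y\in\mathcal Y}$. With $\rho$ from Lemma 2 for $\eta=\epsilon$, define

$$q_\theta(y\mid x)=(1-\epsilon)\rho_y(a_{x,\theta})+\epsilon/|\mathcal Y|.$$

By (5) and (6), $q_\theta(y\mid x)\ge e^{-4\epsilon}p_\theta(y\mid x)$.

For a set $I$ of at most $n+1$ inputs, let $\mathcal Q(I)$ be the set of distinct restrictions of the $q_\theta$ to $I$. Theorem 1 with $M=(n+1)|\mathcal Y|$ counts the underlying tuples of affine functions. By Lemma 2, each tuple yields at most $(3(n+1)^3|\mathcal Y|^3)^d$ restrictions. Thus $\log|\mathcal Q(I)|$ is at most the numerator in (12).

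Given a test input $x$, take $I=\{X_1,\dots,X_n,x\}$. Let $\bar q_t$ be the average of the $q\in\mathcal Q(I)$ with weights proportional to $\prod_{i\le t}q(Y_i\mid X_i)$. Predict with

$$\hat p(\cdot\mid x)=\frac1{n+1}\sum_{t=0}^n\bar q_t(\cdot\mid x).$$

Let $Z_{n+1}$ be the test example. Exchanging $Z_{t+1}$ with $Z_{n+1}$ changes neither $I$ nor $\bar q_t$. Jensen's inequality and exchangeability therefore give

$$(n+1)\,\mathbb E\,\mathcal R(\hat p)\le-\mathbb E\sum_{t=0}^n\log\bar q_t(Y_{t+1}\mid X_{t+1})=-\mathbb E\log\left[\frac1{|\mathcal Q(I)|}\sum_{q\in\mathcal Q(I)}\prod_{i=1}^{n+1}q(Y_i\mid X_i)\right].$$

Keeping only the term for $q_\theta$ bounds the right side by $\mathbb E\log|\mathcal Q(I)|+4+(n+1)\mathcal R(\theta)$. □

### 3.3. Lower Bounds on the Risk

Our lower bounds use the hidden variables to unpack one real parameter into many independent bits. Call a function of $h$ an *energy on $G$* if it is a sum of vertex and edge terms.

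**Definition 2** (Counter). *A $k$-bit counter on $G$ consists of energies $E_0,E_1$ and binary functions $b_1,\dots,b_k$, each depending on one hidden variable, with the following property. For each $\sigma\in\{0,1\}^k$, there is $t_\sigma\in\mathbb R$ such that $E_0+t_\sigma E_1$ has a unique maximizer $h^\sigma$, and $b_j(h^\sigma)=\sigma_j$ for all $j$.*

**Theorem 4** (Lower bounds). *Let $d\ge3$, and let $\mathcal Y$ be the range of a single output variable with any number of values $|\mathcal Y|\ge2$.*

*(1) If $G$ has a $k$-bit counter, there is a model with hidden graph $G$ such that, for every $n$, each of the three criteria, and every estimator $\hat p$,*

$$\sup_{\theta^*}\ \mathbb E\,\mathcal H(\hat p)\ge\frac1{64}\min\Big\{1,\frac{dk}n\Big\},$$

*where $p^*=p_{\theta^*}$. The same bound holds for $\mathbb E\,\mathcal R(\hat p)-\mathcal R(\theta^*)$.*

*(2) There is a model whose features do not depend on $h$ such that, for every $n$ and every estimator,*

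$$\sup_{\theta^*}\ \big[\mathbb E\,\mathcal R(\hat p)-\mathcal R(\theta^*)\big]\ge\frac{\log|\mathcal Y|}{16}\min\Big\{1,\frac dn\Big\}.$$

Each model is fixed before $n$ is chosen, and its joint distribution is well-specified. A correct generative model of the inputs therefore does not remove the cost.

*Proof.* For a fixed estimator, the expected Hellinger risk and the expected log-loss in excess of the Bayes risk are lower semicontinuous in $p^*$. It is thus enough to consider limits of model distributions.

Label the outputs $0,\dots,|\mathcal Y|-1$, and let $m=\lfloor(d-1)/2\rfloor\ge d/4$. We use parameters $\beta$ and $(\alpha_a,\gamma_a)_{a\le m}$. Any remaining coordinate has feature zero.

For (1), the inputs are $0$ and the pairs $(a,j)$ with $1\le a\le m$ and $1\le j\le k$. Define

$$\phi(x,y,h)^\top\theta=\begin{cases}\beta E_0(h)+\alpha_aE_1(h)+\gamma_a-\beta\,\mathbb I[y\ne b_j(h)],&x=(a,j),\\-\beta\,\mathbb I[y\ne0],&x=0.\end{cases}$$

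Given $\sigma_1,\dots,\sigma_m\in\{0,1\}^k$ and $\omega>0$, set

$$\alpha_a=\beta t_{\sigma_a},\qquad\gamma_a=\log\omega-\beta\max_h\,(E_0+t_{\sigma_a}E_1)(h).$$

As $\beta\to\infty$, the weight $e^{B}$ of $((a,j),y)$ tends to $\omega\,\mathbb I[y=\sigma_{aj}]$, and that of $(0,y)$ tends to $S^{|V|}\,\mathbb I[y=0]$. Choose $\omega$ so that each input $(a,j)$ has limiting probability $\pi=1/(2\max\{n,mk\})$. The limiting input distribution does not depend on $\sigma$.

Draw all $mk$ bits independently and uniformly. Each input $(a,j)$ is absent from the sample with probability at least $1-n\pi\ge1/2$. In that case, $\sigma_{aj}$ is still uniform given the data.

The two possible vectors $\big(\sqrt{Q^*((a,j),y)}\big)_y$ have squared distance $2\pi$. Any estimate has average squared distance at least $\pi/2$ from them, and so contributes at least $\pi/4$ to (2) on average. This applies to both the generative and discriminative criteria. With one output variable, pseudolikelihood coincides with the latter.

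Summing over inputs gives expected risk at least $mk\pi/8$, which proves the first claim. The excess log-loss is a Kullback–Leibler divergence, so it is at least the discriminative Hellinger risk.

For (2), take inputs $0,\dots,m$. Use the score $\alpha_ay-\beta y^2/2+\gamma_a$ at input $a\ge1$, and $-\beta y^2/2$ at input $0$. For $\sigma_a\in\mathcal Y$, set $\alpha_a=\beta\sigma_a$ and $\gamma_a=\log\omega-\beta\sigma_a^2/2$.

As $\beta\to\infty$, input $a$ receives the deterministic label $\sigma_a$, and we can give it probability $\pi=1/(2\max\{n,m\})$. If the $\sigma_a$ are independent and uniform, an unseen input has expected log-loss at least $\log|\mathcal Y|$. The total is at least $\frac12m\pi\log|\mathcal Y|$. □

It remains to construct counters.

**Example.** Let $G$ be a clique on $k$ binary variables, and let $N(h)=\sum_j2^{j-1}h_j$. Take $E_1=N$ and $E_0=-N^2/2$, which has only vertex and edge terms. Since

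$$tN-N^2/2=t^2/2-(N-t)^2/2, \tag{13}$$

the maximizer at an integer $0\le t<2^k$ is the binary expansion of $t$. This is a $k$-bit counter.

A graph of large treewidth need not have a large clique minor. To handle every graph, we compute $N^2$ with a sparse Boolean circuit and embed that circuit instead. Let $G^{(2)}$ be the graph on $V\times\{1,2\}$ in which distinct vertices $(v,i)$ and $(v',i')$ are adjacent if $v=v'$ or $vv'\in E$.

**Lemma 4.** *If $G$ has treewidth $w\ge C$, then every graph with at most $w/\log^Cw$ vertices and edges is a minor of $G^{(2)}$.*

The lemma combines three known results. The *expansion* of a graph is the minimum, over nonempty sets containing at most half its vertices, of the number of edges leaving the set divided by the size of the set.

**(a) Path-of-sets theorem** (Chekuri & Chuzhoy, 2016). There is a constant $C_0$ such that the following holds whenever $q,l\ge3$ and $w/\log^{C_0}w>C_0\,q\,l^{C_0}$. The graph $G$ has disjoint vertex sets $V_1,\dots,V_l$, each containing disjoint $q$-element sets $I_i$ and $O_i$, such that:

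- $q$ vertex-disjoint paths in $G[V_i]$ join $I_i$ to $O_i$;
- for $i<l$, $q$ paths join $O_i$ to $I_{i+1}$, and all these connecting paths are vertex-disjoint with interiors outside $\bigcup_jV_j$;
- any two disjoint subsets of $I_i$ of equal size are joined by that many vertex-disjoint paths in $G[V_i]$.

**(b) Cut-matching game** (Khandekar et al., 2009). For even $q$, there is a randomized strategy that proposes $O(\log^2q)$ bisections of $\{1,\dots,q\}$ in turn, each answered by an arbitrary perfect matching across it. With positive probability, the union of the matchings has expansion at least $c$.

**(c) Minors of expanders** (Chuzhoy & Nimavat, 2019). There is a constant $C_1$ with the following property. A graph with $q$ vertices, maximum degree at most $l$, and expansion at least $\alpha\in(0,1)$ contains as a minor every graph with at most $\frac q{C_1\log q}(\alpha/l)^{C_1}$ vertices and edges.

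*Proof of Lemma 4.* Take $l=\lceil C\log^2w\rceil$, and let $q$ be the largest even integer allowed in (a). Concatenating the first two kinds of paths gives disjoint paths $P_1,\dots,P_q$, each containing exactly one vertex of every $I_i$. Place them in the layer $V\times\{1\}$.

Play the game in (b) on the indices of these paths. In round $i$, the proposed bisection splits $I_i$ into halves. Join the halves by disjoint paths in $G[V_i]$, answer with the resulting matching, and place these paths in $V\times\{2\}$. Paths from different rounds are disjoint because the $V_i$ are.

Each matching path has its two ends adjacent in $G^{(2)}$ to the two paths $P_j$ that it matches. The union of the matchings is therefore a minor of $G^{(2)}$. For some outcome of the game, after parallel edges are removed, this minor has degree at most $l$ and expansion at least $c/l$. Since $q\ge w/\log^{O(1)}w$, result (c) completes the proof. □

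**Theorem 5** (Counters on arbitrary graphs). *If $S\ge4$, every graph of treewidth $w$ has a $k$-bit counter with*

$$k\ge c\,\frac{w+1}{\log^C(w+2)}.$$

*Proof.* Every graph has a one-bit counter: use one vertex, and fix the others with vertex terms. We may therefore assume that $w$ exceeds a large constant.

The square of a $k$-bit integer can be computed by $O(k\log^2(2k))$ AND and NOT gates (Schönhage & Strassen, 1971). Introduce a binary variable for each input and each gate. To an AND gate with inputs $a,a'$ and output $o$, attach the penalty

$$aa'-2(a+a')o+3o.$$

To a NOT gate with input $a$ and output $o$, attach $(a+o-1)^2$. Each penalty is a nonnegative integer that vanishes exactly when the gate is correct.

Let $\Pi$ be the total penalty, $N$ the integer on the inputs, and $N'\ge0$ the integer on the outputs. Define

$$E_1=N,\qquad E_0=-N'/2-4^k\,\Pi.$$

Fix an integer $0\le t<2^k$. If any gate is incorrect, then $E_0+tE_1<0$. If all gates are correct, the value is (13). The unique maximizer is therefore the correct computation on input $t$. Reading the input bits gives a binary $k$-bit counter on a graph $G'$ with $O(k\log^2(2k))$ vertices and edges. By Lemma 4, we can take $k$ as large as claimed with $G'$ a minor of $G^{(2)}$.

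We now transfer this counter to $G$. Each vertex of $G'$ corresponds to a connected branch set in $G^{(2)}$, and these sets are disjoint. Use four states of $h_v$ to encode the bits at $(v,1)$ and $(v,2)$, and read any other state as two zeros. Put each vertex term of $E_0$ and $E_1$ on one vertex of its branch set. Put each edge term on an edge joining the two branch sets. The results are energies on $G$.

Finally, subtract a large constant from $E_0$ for each of the following: a variable in an unused state, an edge within a branch set whose bits differ, and a nonzero bit outside all branch sets. The configurations without these penalties correspond bijectively to assignments on $G'$, and the correspondence preserves both energies. Only finitely many values of $t$ are needed, so a large enough constant excludes every other configuration. □

### 3.4. Comparing Latent Structures

We can now state the main result. Let

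$$\kappa=\log(2|V|)\,\big[(w+1)\log S+\log(n|V|)\big],$$

and note that $\kappa\le C(w+1)\log^2(nS|V|)$.

**Corollary 1** (Treewidth and worst-case risk). *Let $G$ be any graph, with treewidth $w$.*

*(1) For every model with hidden graph $G$ and every criterion, there are estimators satisfying, for all $p^*$,*

$$\mathbb E\,\mathcal H(\hat\theta)\le C\inf_\theta\mathcal H(\theta)+\frac{Cd\,[\kappa+\log\log(3K)]}n,$$

$$\mathbb E\,\mathcal R(\hat p)\le\inf_\theta\mathcal R(\theta)+\frac{Cd\,[\kappa+\log(2|V|)\log|\mathcal Y|]}n.$$

*(2) Let $S\ge4$ and $d\ge3$. There is a model with hidden graph $G$ and binary output such that, for all $n\ge d(w+1)$, each of the three criteria, and every estimator,*

$$\sup_{\theta^*}\mathbb E\,\mathcal H(\hat p)\ge\frac{cd}n\cdot\frac{w+1}{\log^C(w+2)}.$$

*For each $|\mathcal Y|\ge2$, there is also a model with hidden graph $G$ such that, for the same $n$ and every estimator,*

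$$\sup_{\theta^*}\big[\mathbb E\,\mathcal R(\hat p)-\mathcal R(\theta^*)\big]\ge\frac{cd}n\left[\frac{w+1}{\log^C(w+2)}+\log|\mathcal Y|\right].$$

*Proof.* For (1), substitute Lemma 1 into Theorems 2 and 3, and integrate the tail bound (8). For (2), combine Theorems 4 and 5. For log-loss, use whichever model in Theorem 4 gives the larger bound. □

The corollary also measures the value of annotating some of the hidden variables.

**Corollary 2** (Partial annotation). *Let $V_0\subsetneq V$, and suppose the training examples $(z,h_{V_0})$ are drawn from the model. Let $w_0$ be the treewidth of $G-V_0$. For the discriminative Hellinger risk of predicting $y$ from $x$, the bounds of Corollary 1 hold under the same conditions, with $w_0$ in place of $w$ and $K=|\mathcal Y|S^{|V_0|}$.*

*Proof.* For the upper bound, treat $h_{V_0}$ as part of the output. The hidden graph becomes $G-V_0$, the approximation error is zero, and marginalizing out $h_{V_0}$ cannot increase Hellinger distance. For the lower bound, use the hard model on $G-V_0$ with features that ignore $h_{V_0}$. The annotations are then independent noise. □

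Up to polylogarithmic factors, annotation thus helps in the worst case only to the extent that it lowers the treewidth of what remains hidden.

## 4. Examples

### 4.1. Chains, Grids, and Grammars

Fix $S\ge4$ and $d\ge3$, and ignore polylogarithmic factors. A hidden chain has worst-case Hellinger risk $d/n$. A hidden $b\times b$ grid has risk $db/n$, and a clique on the same $b^2$ variables has risk $db^2/n$, once $n$ exceeds the respective numerators.

Theorems 2 and 3 also cover dynamic programs that do not come from a fixed graph. Treat the leaves of a circuit as indeterminates. A circuit of size $s_0$ and degree $g$ can be rewritten, without subtraction, to have size $(s_0g)^{O(1)}$ and depth $O(\log(2g))$ in the sense of Definition 1 (Valiant et al., 1983; Allender et al., 1998).

For a log-linear grammar in Chomsky normal form, with features on anchored rules, the inside algorithm has polynomial size and degree linear in the sentence length. Hiding the whole parse tree therefore costs at most a factor polylogarithmic in the sample size, the sentence length, and the size of the grammar.

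### 4.2. A Tree That Requires Both Logarithms

Even for trees, $\kappa$ contains the product $\log|V|\cdot\log S$. This product is necessary. The following construction is a tree version of the recursion used for parametric shortest paths by Carstensen (1983).

Let $T_0$ be a single vertex. Form $T_g$ by joining a new root to the roots of copies of $T_0,\dots,T_{g-1}$, so that $|V|=2^g$. A vertex $v$ has *order* $i$ if its subtree is a copy of $T_i$. It then has one child $v_j$ of each order $j<i$.

Use states $0,\dots,S-1$, and let $b=4S$. For $v$ of order $i$, define

$$F_v(h;t)=b^ih_v\Big(t-\sum_{j<i}b^{-j}h_{v_j}\Big)-\frac{h_v^2}2.$$

For $\zeta>0$, the sum $\sum_v\zeta^{\operatorname{order}(v)}F_v$ has the form $E_0+tE_1$, where $E_0$ and $E_1$ are energies on $T_g$.

Given states $a_0,\dots,a_g$, take $t=\sum_ia_ib^{-i}$. Let $h^*$ assign $a_i$ to every vertex of order $i$. If the children of $v$ agree with $h^*$, the coefficient of $h_v$ in the first term of $F_v$ lies in $[a_i,a_i+1/4]$. Then $h_v=a_i$ maximizes $F_v$ by a margin of at least $1/4$.

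For $h\ne h^*$, let $i$ be the lowest order at which they differ. Terms of lower order are unchanged, terms of order $i$ lose at least $\zeta^i/4$, and the rest change by $O(\zeta^{i+1})$. For small $\zeta$, $h^*$ is thus the unique maximizer for every choice of states. Reading their binary digits gives a counter with $(g+1)\lfloor\log_2S\rfloor$ bits.

Now take binary outputs, $d\ge3$, $|V|\le S$, and $d\log(2|V|)\log S\le n\le S$. By Theorem 4 and Corollary 1, the worst-case well-specified discriminative Hellinger risk on this tree is

$$\Theta\!\left(\frac{d\,\log(2|V|)\,\log S}n\right).$$

## 5. Discussion and Extensions

Our lower bounds are compatible with the asymptotic value $d/(2n)$. That value describes a fixed regular parameter, whereas the hardest parameter in Theorem 4 changes with $n$. For a fixed model of large treewidth, the worst-case risk can exceed it by a factor nearly linear in $w$ at every large sample size.

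Large numerical values are essential to this effect. If $\|\theta\|_\infty$ and $\|\phi\|_\infty$ are at most $b\ge1$, then $\log f_\theta$ is $2db$-Lipschitz in $\|\cdot\|_\infty$. Selecting from a grid then gives a Hellinger estimation term $O(d\log(bdn)/n)$ on every graph. The full cost of treewidth can thus appear only when $\log(bdn)$ is nearly as large as $w$. Our upper bounds show that when treewidth is small, no such restriction on scale is needed.

Several questions remain open. Theorem 5 uses four states to let two paths share a vertex, and we have not proved a nearly linear lower bound on every graph with two or three states. Section 4.2 shows that treewidth alone does not determine the logarithmic factors. Finally, our estimators search exponentially large sets, and our bounds make no claim about maximum marginal likelihood or EM.

## 6. Conclusion

We have determined, up to polylogarithmic factors, the worst-case risk of finite latent-variable exponential families with unrestricted features and parameters. For every hidden graph, with at least four states per variable, $d\ge3$, and $n\ge d(w+1)$, the squared Hellinger risk is $d(w+1)/n$ under the generative, discriminative, and pseudolikelihood criteria. Treewidth, which enters the cost of exact inference exponentially, enters the worst-case sample size linearly.
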